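\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\GTE}{\mathrm{GTE}}
\newcommand{\cn}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Efficient Causal Inference in Designed Markets with Many Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a centralized mechanism rations $J$ goods among $n$ buyers, a treatment
spills over through $J$ market-clearing cutoffs. Munro (2026) estimates the
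Global Treatment Effect efficiently for fixed $J$. In applications $J$ can exceed
$\sqrt n$, and his estimator can then have first-order bias. We let $J$ grow, in
markets where each buyer lists a bounded number of goods and expected allocations
and outcomes are $\beta$-smooth in the cutoffs, for any $\beta>1$. For randomized
trials in a class of mechanisms that includes deferred acceptance, the minimax
rate for the continuum-market effect is
$n^{-1/2}+\{J/(n\log n)\}^{\beta/2}$. Uniformly efficient inference is possible if
and only if $J=o(n^{1-1/\beta}\log n)$. Our estimator attains both bounds, and it
remains efficient on the same range when the propensity score is estimated by
machine learning.
\end{abstract}

\section{Introduction}

In a market with limited capacity, an intervention that changes what one buyer
asks for also changes what other buyers receive. A comparison of treated and
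control buyers therefore misses the Global Treatment Effect (GTE), which compares
an all-treated market with an all-control market. Munro (2026) shows that the GTE
can still be learned from one market when goods are allocated by a cutoff
mechanism. His main result (Theorem 3 and Corollary 4) is that a Localized
Doubly-Robust (LDR) estimator is asymptotically normal and efficient. It holds the
number of goods $J$ fixed as the number of buyers $n$ grows.

Designed markets often have many goods. In Munro's study of Chilean schools,
$J=1{,}426$, while $\sqrt n\approx339$. Each cutoff is learned from about $n/J$
buyers, so its squared error has order $J/n$. Squared errors do not cancel across
goods, and Example \ref{ex:ldr} shows that the expansion of the LDR estimator can
fail as soon as $J$ has order $\sqrt n$.

In this paper, we determine how many goods efficient inference can accommodate.
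Each buyer lists a bounded number of goods, but lists may overlap, so all $J$
cutoffs can depend on one another. Expected allocations and outcomes have
H\"older smoothness $\beta>1$ in the cutoffs; Munro's assumptions give $\beta=2$.
Theorem \ref{thm:main} provides an estimator with the same efficient influence
function as the LDR estimator, and a remainder bound that allows $J$ to grow. For
fixed $J$, its conditions follow from Munro's. For deferred acceptance and
parallel auctions, it gives efficient inference when
\[
J=o\big(n^{1-1/\beta}\log n\big),
\]
and in a randomized trial its error is
$O_p\big(n^{-1/2}+\{J/(n\log n)\}^{\beta/2}\big)$. Theorem \ref{thm:lower} shows
that neither the range nor the rate can be improved, including the logarithms.
When demand is infinitely smooth, as with independent admission lotteries, every
$J\le n^{1-c}$ with $c>0$ is covered.

There are two obstacles to bias correction in this problem. Individual allocations
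jump at the cutoffs, so they have no Taylor expansion. In addition, the Jacobian
of demand can have more non-zero entries than there are buyers. We first replace
each buyer's allocation and outcome by polynomials on a small window around a
pilot cutoff. We then use a Newton recursion to produce independent, nearly
unbiased estimates of the cutoffs and of the externality of each good. An
interpolation inequality shows that a bounded number of steps suffices, even
though the entries of the Jacobian are poorly estimated. Finally, we insert these
estimates into a polynomial with degree of order $\log n$. The result is a scalar
pseudo-outcome, to which the usual doubly-robust estimator applies.

\subsection{Related Work}

The model, the identification argument and the efficient influence function are
due to Munro (2026), who builds on the continuum market of Azevedo and Leshno
(2016) and the localization method of Kallus, Mao and Uehara (2024). Our last step
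is the cross-fitted estimator of Chernozhukov et al.\ (2018). In these papers the
number of cutoffs, or target parameters, is fixed.

The closest result for estimating equations of growing dimension is by Lin et al.\
(2024). They show that plug-in estimators break down at dimension $\sqrt n$, and
that the jackknife is valid up to about $n^{2/3}$. Their estimating functions are
three times differentiable, which excludes cutoff mechanisms. Bonhomme et al.\
(2026) and Chetverikov, S\o rensen and Tsyvinski (2026) construct moments that are
Neyman orthogonal to any order. Koltchinskii and Li (2023) obtain the minimax rate
$n^{-1/2}+(J/n)^{\beta/2}$ for a \emph{known} $\beta$-smooth function of a
$J$-dimensional parameter; see also Zhou, Li and Zhang (2021). We borrow the device
of estimating a polynomial from independent copies from Koltchinskii and Li and
from Bonhomme et al. In our problem the smooth functions are unknown and are
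observed only through discontinuous allocations. The rate is nevertheless faster
by a factor $(\log n)^{\beta/2}$, because lists are short.

Logarithmic gains from polynomial approximation, and lower bounds from priors with
matching moments, were developed for additive functionals by Lepski, Nemirovski
and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2016); see also Collier
and Comminges (2019). We carry these ideas to a functional defined by a coupled
system of equations. Galvao and Kato (2016) smooth indicators before correcting
bias in panel quantile regression. The comparison argument for our pilot is in the
spirit of Berry, Gandhi and Haile (2013).

\section{Continuum-Market Counterfactuals with Many Goods}

We observe $n$ i.i.d.\ buyers $(B_i,W_i,X_i)$, with covariates $X$, a binary
treatment $W$ and a report $B=B(W)$. The propensity score is
$e(x)=\Pr(W=1\mid X=x)$. At cutoffs $p\in\mathcal S\subseteq\mathbb R^J$, a buyer
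receives $d(b,x,p)\in\{0,1\}^J$ and has outcome $y(b,x,p)$. Both functions are
measurable and known, as are the capacities $s^*$. A policy $\pi$ treats a buyer
with probability $\pi(X)$. We write $\pi(1|x)=\pi(x)$ and $\pi(0|x)=1-\pi(x)$, and
likewise for $e$. Let $\E_\pi$ average over a buyer treated according to $\pi$,
and define
\[
z_\pi(p)=\E_\pi[d(B,X,p)]-s^*,\qquad y_\pi(p)=\E_\pi[y(B,X,p)].
\]
The market-clearing cutoffs solve $z_\pi(p^*)=0$, and the policy value is
$V^*(\pi)=y_\pi(p^*)$. With $\pi_1\equiv1$ and $\pi_0\equiv0$, the GTE is
$\tau^*_\GTE=V^*(\pi_1)-V^*(\pi_0)$.

The whole market, including $J$, may change with $n$. Only the constants
$L\ge1$, $M\ge2$ and $\beta>1$ below are fixed. Our results hold along every such
sequence of markets, and hence uniformly. For a matrix, $\|\cdot\|_\lambda$ is the
operator norm on $\ell_\lambda$, and $\|A\|_*=\max(\|A\|_1,\|A\|_\infty)$. Let
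$m=\lceil\beta\rceil-1$ and $\alpha=\min(\beta-1,1)$. A function has
$\beta$-H\"older norm at most $M$ if its partial derivatives of order at most $m$
are bounded by $M$, and those of order $m$ are $(\beta-m)$-H\"older with constant
$M$.

\begin{assumption}\label{as:id}\textbf{Identification.}
The reports $B(w)$ do not depend on the policy, $\{B(0),B(1)\}$ is independent of
$W$ given $X$, and $e(x)\in[1/M,1-1/M]$. The cutoff vector $p^*$ exists and is
unique.
\end{assumption}

\begin{assumption}\label{as:reg}\textbf{Regularity with Many Goods.}
Each buyer has a known list $\cC(b,x)$ of at most $L$ goods. She receives no
unlisted good, and $d(b,x,p)$ and $y(b,x,p)$ depend only on the listed cutoffs.
Also, $|y|\le M$ and
$\mathcal N=\{p:\|p-p^*\|_\infty\le1/M\}\subseteq\mathcal S$. Let
$\cC_w=\cC(B(w),X)$. For $w\in\{0,1\}$ and $r\in\{d_1,\dots,d_J,y\}$:
\begin{enumerate}
\item[(i)] $\Pr(j\in\cC_w)\le M/J$ for every good $j$.
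\item[(ii)] $\E[\{r(B(w),X,p)-r(B(w),X,p')\}^2\mid\cC_w]\le M\|p-p'\|_\infty$ for
$p,p'\in\mathcal N$.
\item[(iii)] $p\mapsto\E[r(B(w),X,p)\mid X,\cC_w]$ has $\beta$-H\"older norm at
most $M$ on $\mathcal N$.
\item[(iv)] The scaled Jacobian $A=J\nabla z_\pi(p^*)$ satisfies
$\|A^{-1}\|_*\le M$.
\end{enumerate}
\end{assumption}

For fixed $J$, every buyer can be given the list of all goods. Assumption
\ref{as:reg} with $\beta=2$ then follows from Assumptions 3 and 4(ii) of Munro
(2026). For growing $J$, part (i) says that no good draws a disproportionate share
of buyers. Part (iv) says that small changes in the scaled capacities $Js^*$ cause
small changes in cutoffs, both in total and for each good.

\begin{example}\label{ex:auc}\textbf{Parallel Auctions.}
A buyer enters one of $J$ uniform-price auctions, each with probability $1/J$. She
wins in auction $j$ if her bid $b\in[0,1]$ is at least $p_j$, and her surplus is
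$(b-p_j)_+$. Assumption \ref{as:reg} holds if the bid distribution functions given
covariates and auction have bounded $\beta$-H\"older norm, their densities are
bounded below, and the cutoffs stay away from $0$ and $1$.
\end{example}

\begin{example}\label{ex:da}\textbf{Deferred Acceptance.}
A student ranks at most $L$ schools, has an independent uniform lottery score at
each, and attends the best one whose cutoff she clears. The outcome is a bounded
function of her ranking, covariates and school. Expected allocations are
polynomials in $p$, so part (iii) holds for every $\beta$, whatever the
distribution of rankings. Appendix \ref{app:ex} gives conditions for part (iv).
\end{example}

Let $\nu^*=A^{-\top}J\nabla y_\pi(p^*)$. Munro's externality-adjusted outcome is
\[
q(b,x)=y(b,x,p^*)-\nu^{*\top}\{d(b,x,p^*)-s^*\}.
\]
With $g^*_w(x)=\E[q(B(w),X)\mid X=x]$, its doubly-robust score is
\[
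\Gamma^q_{\pi i}=\sum_w\pi(w|X_i)g^*_w(X_i)
+\frac{\pi(W_i|X_i)}{e(W_i|X_i)}\{q(B_i,X_i)-g^*_{W_i}(X_i)\}.
\]
This score has mean $V^*(\pi)$. The variance
$\sigma_n^2=\Var(\Gamma^q_{\pi_1i}-\Gamma^q_{\pi_0i})$ is the efficiency bound in
his Corollary 4.

\begin{example}\label{ex:ldr}\textbf{Bias of the LDR Estimator.}
Take parallel auctions with uniform bids, no covariates, $e=1/2$ and
$s^*_j=1/(2J)$. Let the outcome in auction $j$ be $(p_j-1/2)^2$. Then
$\Gamma^q_{\pi_1i}=V^*(\pi_1)=0$. If $J=o(n)$, the LDR estimate with the true
nuisance functions exceeds a constant times $J/n$ with probability bounded away
from zero (Appendix \ref{app:ex}). Its remainder is therefore not $o_p(n^{-1/2})$
unless $J=o(\sqrt n)$, although this market is infinitely smooth.
\end{example}

\section{Estimation in the Continuum Market}

\subsection{Policy Value Estimation}

The estimator uses two operations. The first turns a buyer's allocation and
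outcome into polynomials. For a bounded function $f$ on $[-1,1]^\ell$, let
$c_\iota(f)$ be the coefficient of the tensor Chebyshev polynomial $T_\iota$ in
its Chebyshev series. The de la Vall\'ee Poussin mean of $f$ is
\[
\cV_kf=\sum_{\iota\in\{0,\dots,2k\}^\ell}c_\iota(f)\,T_\iota
\prod_{j=1}^\ell\min(1,2-\iota_j/k).
\]
Given a pilot cutoff $\tilde P$ and a bandwidth $h$, let $r^k(b,x;u)$ be the result
of applying $\cV_k$ to $u\mapsto r(b,x,\tilde P+hu)$ in the listed coordinates.
This is a known polynomial of degree at most $2kL$. We write $r_i^k(u)$ for buyer
$i$. We use two degrees, $D=2mL$ and $K=2kL$, where $k\ge m$ may grow with $n$.

The second operation is polarization. For a polynomial $P$ of degree at most $D$,
define $P[\theta_1,\dots,\theta_D]$ by taking the factors of each monomial from
distinct arguments and averaging over all ways of doing so. If the arguments are
independent with common mean $\bar\theta$, then
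\begin{equation}\label{eq:pol}
\E\,P[\theta_1,\dots,\theta_D]=P(\bar\theta).
\end{equation}
The same definition applies with $K$ in place of $D$.

We split the sample into five equal folds and rotate their roles.
\begin{enumerate}
\item[(i)] \emph{Pilot.} On the first two folds, compute a propensity estimate
$\hat e$, a pilot $\tilde P$, and optional demand regressions
$\hat\mu^d_w(x)\in\mathbb R^J$, which may be set to zero. Let
\[
\gamma_i=\frac{\pi(W_i|X_i)}{\hat e(W_i|X_i)},\qquad
a_i=\sum_w\pi(w|X_i)\hat\mu^d_w(X_i)-\gamma_i\hat\mu^d_{W_i}(X_i).
\]
\item[(ii)] \emph{Independent copies.} For $\theta=(u,\nu)\in\mathbb R^{2J}$, stack
the smoothed equations for the cutoffs and the externalities:
\[
\phi_i(\theta)=\frac Jh\begin{pmatrix}\gamma_id_i^m(u)+a_i-s^*\\
\gamma_i\{\nabla d_i^m(u)^\top\nu-\nabla y_i^m(u)\}\end{pmatrix}.
\]
For a constant $T$, cut the third fold into $1+(K+1)D^T$ blocks of common size
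$N$. Let $\hat A$ be the average of $(J/h)\gamma_i\nabla d_i^m(0)$ on the first
block. Let $G=\diag(\hat A^{-1},\hat A^{-\top})$, or $G=0$ if $\hat A$ is singular.
Start from $\theta^{(0)}=0$. To make one copy of $\theta^{(t+1)}$, take copies
$\theta_1,\dots,\theta_D$ of $\theta^{(t)}$ built from disjoint blocks, let
$\hat\phi$ be the average of $\phi_i$ on a fresh block, and set
\begin{equation}\label{eq:rec}
\theta^{(t+1)}=\frac1D\sum_{l=1}^D\theta_l-G\,\hat\phi[\theta_1,\dots,\theta_D].
\end{equation}
Make $K+1$ copies of $\theta^{(T)}$ from disjoint blocks. Keep the $u$-components
$\xi=(\xi_1,\dots,\xi_K)$ of the first $K$, and the $\nu$-component $\hat\nu$ of
the last.
\item[(iii)] \emph{Pseudo-outcome.} Define
\[
\hat q(b,x)=y^k(b,x)[\xi]-\hat\nu^\top\{d^k(b,x)[\xi]-s^*\}.
\]
Using the first four folds, form an estimate $\hat g_w$ of
$g_w(x)=\E_T[\hat q(B(w),X)\mid X=x]$, for example by regressing
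$\hat q(B_i,X_i)$ on $(W_i,X_i)$ in the fourth fold. Here $\E_T$ averages over a
new buyer with the training data held fixed.
\item[(iv)] \emph{Debiased estimation.} On the fifth fold, compute
\[
\hat\Gamma_{\pi i}=\sum_w\pi(w|X_i)\hat g_w(X_i)
+\gamma_i\{\hat q(B_i,X_i)-\hat g_{W_i}(X_i)\}.
\]
\end{enumerate}
After rotating the folds, let $\hat V_n(\pi)=n^{-1}\sum_i\hat\Gamma_{\pi i}$ and
$\hat\tau_\GTE=\hat V_n(\pi_1)-\hat V_n(\pi_0)$. Let $\hat\sigma^2$ be the sample
variance of $\hat\Gamma_{\pi_1i}-\hat\Gamma_{\pi_0i}$.

\begin{assumption}\label{as:nuis}\textbf{Nuisance Estimation.}
We have $\hat e\in[1/M,1-1/M]$, $\|\hat\mu_w^d(x)\|_1\le M$ and
$\E_T|\hat\mu^d_{w,j}(X)|\le M/J$. With probability tending to one,
\begin{align*}
\|\hat e-e\|_{L_2}&\le\rho_e,&
\max_{j,w}J\,\E_T[|\hat e(X)-e(X)|\mathbf 1(j\in\cC_w)]&\le\rho_e,\\
\|\tilde P-p^*\|_\infty&\le\rho_\theta,&
J\|\E_T[\gamma_id(B_i,X_i,p^*)+a_i]-s^*\|_\infty&\le\rho_d.
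\end{align*}
Also $\|\hat g_w-g_w\|_{L_2}=O_p(\rho_\mu)$, with $\rho_e=o(1)$ and
$\rho_\mu=O(1)$.
\end{assumption}

The second condition on $\hat e$ asks for accuracy among the applicants to each
good. With $\hat\mu^d=0$ we can take $\rho_d=O(\rho_e)$, and with good demand
regressions $\rho_d$ is a product of two errors.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1/2)$. There are constants $T$ and $\kappa>0$, depending only on
$(L,M,\beta,\epsilon)$, with the following property. Suppose Assumptions
\ref{as:id}--\ref{as:nuis} hold, and
\[
m\le k\le\kappa\log n,\qquad
4M(\rho_\theta+\rho_d)+\sqrt{Jk/n}\le h\le n^{-\epsilon}.
\]
Let
\[
r_n=(h/k)^\beta+\rho_e(\rho_\mu+h^\beta)+\rho_d(\rho_e+\rho_d+h^{\beta-1}).
\]
Then $\hat V_n(\pi)-V^*(\pi)=O_p(n^{-1/2}+r_n)$. If also $\rho_\mu=o(1)$, then
\[
\hat V_n(\pi)=\frac1n\sum_{i=1}^n\Gamma^q_{\pi i}+O_p(r_n)+o_p(n^{-1/2}),
\qquad\frac1n\sum_{i=1}^n(\hat\Gamma_{\pi i}-\Gamma^q_{\pi i})^2=o_p(1).
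\]
\end{theorem}

For fixed $J$, the assumptions of Munro's Theorem 3 allow a choice with
$r_n=o(n^{-1/2})$. Take $\beta=2$ and $k=1$. Use his nuisance estimates, and use his
$\sqrt n$-consistent cutoff estimate as the pilot. Set
$\hat g_w=\hat\mu^y_w-\hat\nu^\top(\hat\mu^d_w-s^*)$, and let $\sqrt nh$ diverge
slowly enough that $\rho_eh+h^2=o(n^{-1/2})$. If $\rho'$ is the sum of his
regression and pilot rates, then $\rho_d=O(\rho_e\rho')$ and, by Lemmas
\ref{lem:poly}(ii) and \ref{lem:copy}, $\rho_\mu=O(\rho'+h)$. He assumes
$\rho_e\rho'=o(n^{-1/2})$, which gives the claim.

\subsection{Inference when Goods are Substitutes}

Theorem \ref{thm:main} applies to any cutoff mechanism, given a pilot. We now
supply the pilot for mechanisms that satisfy the following condition: for every
set of goods $\cT$,
\begin{equation}\label{eq:sub}
\sum_{j\in\cT}d_j(b,x,p)\le\sum_{j\in\cT}d_j(b,x,p')
\quad\text{if $p\ge p'$ on $\cT$ and $p\le p'$ off $\cT$.}
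\end{equation}
Deferred acceptance satisfies \eqref{eq:sub} with any priority scores. A student
who attends a school in $\cT$ at $p$ can still attend it at $p'$, and all of her
new options are in $\cT$. Parallel auctions are the case of one-item lists.

\begin{proposition}\label{prop:pilot}
Suppose Assumptions \ref{as:id}--\ref{as:reg} and \eqref{eq:sub} hold, and
$J\log n=o(n)$. Fit $\hat e$ on the first fold, subject to Assumption
\ref{as:nuis}. Let $\hat z(p)$ be the average of $\gamma_id(B_i,X_i,p)-s^*$ on the
second fold, and let $\tilde P$ minimize $\|\hat z(p)\|_\infty$ over $\mathcal S$.
Then we can take $\rho_\theta=C(\sqrt{J\log n/n}+\rho_e)$ for a constant
$C=C(L,M)$.
\end{proposition}

\begin{corollary}\label{cor:main}
Suppose Assumptions \ref{as:id}--\ref{as:nuis} hold for $\pi_0$ and $\pi_1$, the
mechanism satisfies \eqref{eq:sub}, and $J\le n^{1-c}$ and $\rho_e\le n^{-c}$ for
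some $c\in(0,1)$. Use the pilot above, $\hat\mu^d=0$, $\epsilon=c/3$,
$k=\lfloor\kappa\log n\rfloor$, and $h=C(\sqrt{J\log n/n}+\rho_e)$ for a large
constant $C$.
\begin{enumerate}
\item[(i)] If the propensity score is known, then, even with $\hat g_w=0$,
\[
\hat\tau_\GTE-\tau^*_\GTE
=O_p\bigg(\frac1{\sqrt n}+\Big(\frac J{n\log n}\Big)^{\beta/2}\bigg).
\]
\item[(ii)] Suppose $J=o(n^{1-1/\beta}\log n)$, $\rho_\mu=o(1)$,
$\liminf\sigma_n>0$, and
\begin{equation}\label{eq:rate}
\rho_e(\rho_\mu+\rho_e+h^{\beta-1})=o(n^{-1/2}).
\end{equation}
Then $\sqrt n(\hat\tau_\GTE-\tau^*_\GTE)/\sigma_n\to_DN(0,1)$ and
$\hat\sigma/\sigma_n\to_p1$.
\end{enumerate}
\end{corollary}

Condition \eqref{eq:rate} is automatic in a randomized trial. For $\beta\ge2$, it
holds on the whole range of $J$ if $\rho_e\rho_\mu=o(n^{-1/2})$ and
$\rho_e=O(n^{-1/4}/\log n)$, because
$(J\log n/n)^{(\beta-1)/2}=o(n^{-1/4}\log n)$ on that range. The procedure fits
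one scalar regression per policy and fold, where the LDR estimator fits $J+1$. It
also needs no entropy condition on allocations or outcomes.

\section{Minimax Lower Bounds}

Corollary \ref{cor:main} is sharp already in a simple market. Let
$\mathcal P_{J}$ be the set of parallel auctions with $s_j^*=1/(2J)$, bidder
surplus as the outcome, no covariates and $e=1/2$, that satisfy Assumptions
\ref{as:id}--\ref{as:reg} for $\pi_0$ and $\pi_1$.

\begin{theorem}\label{thm:lower}
Let $M$ exceed a constant depending on $\beta$, and let $J\le n^{1-c}$ for some
$c>0$.
\begin{enumerate}
\item[(i)] There is $c'>0$ such that, for all large $n$ and every estimator
$\hat\tau$,
\[
\sup_{\mathcal P_J}\Pr\bigg(|\hat\tau-\tau^*_\GTE|\ge
c'\Big\{\frac1{\sqrt n}+\Big(\frac J{n\log n}\Big)^{\beta/2}\Big\}\bigg)
\ge\frac14.
\]
\item[(ii)] If some estimator satisfies
$\sqrt n(\hat\tau-\tau^*_\GTE)/\sigma_n\to_DN(0,1)$ uniformly over $\mathcal P_J$,
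then $J=o(n^{1-1/\beta}\log n)$.
\end{enumerate}
\end{theorem}

Without covariates, $\hat g_w$ can be a sample mean, so that $\rho_\mu=o(1)$. The
necessary condition in part (ii) is thus also sufficient on $\mathcal P_J$,
wherever $\sigma_n$ is bounded away from zero.

\section{Discussion}

The number of goods that efficient inference can handle is set by the smoothness
of demand. The LDR estimator can fail at $J\asymp\sqrt n$ in infinitely smooth
markets, while the limit for all estimators is $n^{1-1/\beta}\log n$.

The results have three limitations. First, they concern the continuum market. The
calculation for Example \ref{ex:ldr} also shows that the finite-market value can
differ from the continuum value by order $J/n$, so the two need separate inference
when $J$ is not $o(\sqrt n)$. Second, the constant $T$ from our proof makes the
number of blocks very large, and the tuning uses $\beta$ and bounds on the nuisance
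errors. We have not developed a practical implementation. Third, we do not treat
lists of unbounded length or policy learning with many goods.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Azevedo, E. and Leshno, J. (2016). A supply and demand framework for two-sided
matching markets. \emph{Journal of Political Economy} 124.

Berry, S., Gandhi, A. and Haile, P. (2013). Connected substitutes and
invertibility of demand. \emph{Econometrica} 81.

Bonhomme, S., Jochmans, K., Newey, W. and Weidner, M. (2026). Higher-order Neyman
orthogonality in moment-condition models. arXiv:2605.10842.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and
optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W.
and Robins, J. (2018). Double/debiased machine learning for treatment and
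structural parameters. \emph{Econometrics Journal} 21.

Chetverikov, D., S\o rensen, J. and Tsyvinski, A. (2026). Triple/double-debiased
Lasso. arXiv:2603.20134.

Collier, O. and Comminges, L. (2019). Minimax optimal estimators for general
additive functional estimation. arXiv:1908.11070.

Galvao, A. and Kato, K. (2016). Smoothed quantile regression for panel data.
\emph{Journal of Econometrics} 193.

Kallus, N., Mao, X. and Uehara, M. (2024). Localized debiased machine learning:
efficient inference on quantile treatment effects and beyond. \emph{Journal of
Machine Learning Research} 25.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and
infinite-dimensional models. arXiv:2310.16129.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$
norm of a regression function. \emph{Probability Theory and Related Fields} 113.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it
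worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators.
arXiv:2411.02909.

Munro, E. (2026). Causal inference under interference through designed markets.
arXiv:2504.07217, version dated December 1, 2026.

Timan, A. (1963). \emph{Theory of Approximation of Functions of a Real Variable}.
Pergamon.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics} 12.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets
via best polynomial approximation. \emph{IEEE Transactions on Information Theory}
62.

Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional
expansion and its application to some nonsmooth problems. arXiv:2112.15591.\par}

\appendix
\section{Proofs of Main Results}

\subsection{Notation}

In the proof of Theorem \ref{thm:main} and in Appendix \ref{app:conc}, we fix one
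rotation of the folds and condition on the first two folds, on the event in
Assumption \ref{as:nuis}. Constants $C$ depend only on $(L,M,\beta,\epsilon)$, and
not on $k$ or $\kappa$. The sample size is large. We set
\[
\lambda=\frac{4D}{\epsilon\alpha},\qquad
T=\Big\lceil\frac{4\lambda}{\epsilon\alpha}\Big\rceil,\qquad
\omega^2=\frac J{Nh^2}.
\]
Then $N\asymp n/k$, $\omega\le C$ and $J^{D/\lambda}\le h^{-\alpha/4}$.

For a polynomial $P$, let $\cn P$ be the sum of the absolute values of its
coefficients. Let $\cn P_l$ be the same sum over the monomials that contain
variable $l$. For a polynomial map $R=(R_j)$, let
\[
\cn R_*=\max\Big(\max_j\cn{R_j},\ \max_l\sum_j\cn{R_j}_l\Big).
\]
If $R$ has degree at most $D$, the matrix with entries $\cn{R_j}_l$ has
$\|\cdot\|_*$-norm at most $D\cn R_*$. By the Riesz--Thorin theorem, $\|\cdot\|_*$
dominates the operator norm on every $\ell_p$. Hence
\begin{equation}\label{eq:lip}
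\|\nabla R(\theta)\|_p\le C\cn R_*\max(1,\|\theta\|_\infty)^D,
\qquad1\le p\le\infty.
\end{equation}

Let $\theta_1,\dots,\theta_D$ be independent vectors whose coordinates have $L_2$
norm at most $H$, where $H\ge1$. Each product in a polarized monomial has
independent factors, so Minkowski's inequality gives
\begin{equation}\label{eq:l2}
\|P[\theta_1,\dots,\theta_D]\|_{L_2}\le H^D\cn P,\qquad
\|\partial_{\theta_{i,l}}P[\theta_1,\dots,\theta_D]\|_{L_2}\le H^D\cn P_l.
\end{equation}
For a function $Q$ that is affine in each of several independent vectors, the
Efron--Stein inequality gives
\begin{equation}\label{eq:es}
\Var Q\le\sum_i\|\Cov(\theta_i)\|_2\,\E\|\nabla_{\theta_i}Q\|_2^2.
\end{equation}
Both bounds hold for any number of arguments.

Let $A(p)=J\nabla z_\pi(p)$ and $v(p)=J\nabla y_\pi(p)$. Define $\tilde A(p)$ and
$\tilde v(p)$ in the same way from the re-weighted functions
\[
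\tilde z(p)=\E[\gamma_id(B_i,X_i,p)+a_i]-s^*,\qquad
\tilde y(p)=\E[\gamma_iy(B_i,X_i,p)].
\]
By unconfoundedness, re-weighting replaces $\pi(w|X)$ by
$\pi(w|X)e(w|X)/\hat e(w|X)$. A buyer contributes to row or column $j$ only if she
lists $j$, which has probability at most $M/J$ in each arm. She then contributes to
at most $L$ of its entries. We refer to this as the \emph{counting argument}. With
Assumption \ref{as:reg}(iii), it gives, on $\mathcal N$,
\begin{equation}\label{eq:jac}
\begin{gathered}
\|A(p)\|_*+\|v(p)\|_\infty\le C,\qquad
\|\tilde A(p)-A(p)\|_*+\|\tilde v(p)-v(p)\|_\infty\le C\rho_e,\\
\|A(p)-A(p')\|_*+\|v(p)-v(p')\|_\infty\le C\|p-p'\|_\infty^\alpha.
\end{gathered}
\end{equation}
The last bound also holds for $(\tilde A,\tilde v)$. In particular
$\|\nu^*\|_\infty\le C$. Since $\|d\|_1$ and $\|s^*\|_1$ are at most $L$, both $q$
and $\Gamma^q_{\pi i}$ are bounded.

\subsection{Proof of Theorem \ref{thm:main}}

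We use Lemmas \ref{lem:poly}--\ref{lem:copy} from Appendix \ref{app:conc}.
Condition also on $\hat A$, on the event of Lemma \ref{lem:jac}. Then
$\hat\nu,\xi_1,\dots,\xi_K$ are independent. By Lemmas \ref{lem:root} and
\ref{lem:copy}, their coordinates have $L_2$ norm at most $C$, and
\[
\eta_n:=\max_j\|\hat\nu_j-\nu_j^*\|_{L_2}+h^\alpha=o(1).
\]
Thus \eqref{eq:l2} applies to $\xi$ with the factor $C^K\le2^{Ck}$. We choose
$\kappa$ so that each of the finitely many factors $2^{Ck}$ below is at most
$n^{\epsilon\alpha/4}\le h^{-\alpha/4}$.

Let $Y=\E_\pi y^k$ and $Z=\E_\pi d^k-s^*$, which are polynomials in $u$. The mean
of the pseudo-outcome under $\pi$, with the training data held fixed, is
\[
Q=Y[\xi]-\hat\nu^\top Z[\xi].
\]

\emph{Step 1: the bias of $Q$.} Let $(\bar u,\bar\nu)=\E\theta^{(T)}$. By
\eqref{eq:pol}, $\E Q=Y(\bar u)-\bar\nu^\top Z(\bar u)$. By Lemma \ref{lem:copy},
$(\bar u,\bar\nu)$ is within $1/n$ of the root $(u^\circ,\nu^\circ)$ of Lemma
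\ref{lem:root}, so $\bar u\in[-1,1]^J$. With $p^\circ=\tilde P+hu^\circ$, Lemma
\ref{lem:poly}(iii) and \eqref{eq:jac} give
\[
\E Q=y_\pi(p^\circ)-\nu^{\circ\top}z_\pi(p^\circ)+O\{(h/k)^\beta+1/n\}.
\]
Let $\Delta=\|p^\circ-p^*\|_\infty$. The gradient of $y_\pi-\nu^{*\top}z_\pi$
vanishes at $p^*$. By \eqref{eq:jac}, its $\ell_1$ norm at $p$ is at most
$C\|p-p^*\|_\infty^\alpha$, and $\|z_\pi(p^\circ)\|_1\le C\Delta$. Therefore, by
Lemma \ref{lem:root},
\[
|y_\pi(p^\circ)-\nu^{\circ\top}z_\pi(p^\circ)-V^*(\pi)|
\le C\Delta(\Delta^\alpha+\|\nu^\circ-\nu^*\|_\infty)
\le C\Delta(\Delta^\alpha+\rho_e+h^{\beta-1}).
\]
That lemma also gives $\Delta\le C(\rho_d+h^\beta)\le Ch$. It follows that
$\Delta^\alpha\le C(\rho_d+h^{\beta-1})$, whether $\alpha=1$ or $\alpha=\beta-1$.
The display is thus at most $C(\rho_d+h^\beta)(\rho_e+\rho_d+h^{\beta-1})$. Since
$h^\beta(\rho_d+h^{\beta-1})\le2h^{\beta+\alpha}=o\{(h/k)^\beta\}$, we obtain
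$|\E Q-V^*(\pi)|\le C(r_n+1/n)$.

\emph{Step 2: the variance of $Q$.} By Lemma \ref{lem:poly}(ii) and the counting
argument,
\[
Y(u)=y_\pi(\tilde P)+\frac hJv(\tilde P)^\top u+R_Y(u),\qquad
Z(u)=z_\pi(\tilde P)+\frac hJA(\tilde P)u+R_Z(u),
\]
where $\max_l\cn{R_Y}_l+\cn{R_Z}_*\le2^{Ck}h^{1+\alpha}/J$. Also
$\|z_\pi(\tilde P)\|_\infty\le Ch/J$, so \eqref{eq:l2} gives
\[
\|\partial_{\hat\nu_j}Q\|_{L_2}=\|Z_j[\xi]\|_{L_2}\le2^{Ck}h/J.
\]
The linear terms contribute $(h/JK)\{v(\tilde P)-A(\tilde P)^\top\hat\nu\}_l$ to
$\partial_{\xi_{i,l}}Q$. We use $v(p^*)=A^\top\nu^*$, the bounds \eqref{eq:l2} and
\eqref{eq:jac}, and the independence of $\hat\nu$ and $\xi$, to get
\[
\|\partial_{\xi_{i,l}}Q\|_{L_2}\le\frac hJ\Big(\frac{C\eta_n}K+2^{Ck}h^\alpha\Big).
\]
By Lemma \ref{lem:copy}, $\|\Cov\xi_i\|_2\le C\omega^2$ and
$\|\Cov\hat\nu\|_2\le C\omega^2h^{\alpha/2}$. Since $\omega^2J(h/J)^2=1/N$,
inequality \eqref{eq:es} yields
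\[
\Var Q\le\frac CN\Big(2^{Ck}h^{\alpha/2}+\frac{\eta_n^2}K+K2^{Ck}h^{2\alpha}\Big)
=o(1/n),
\]
because $NK\asymp n$. Steps 1 and 2 show that
$Q=V^*(\pi)+O(r_n)+o_p(n^{-1/2})$.

\emph{Step 3: $\hat q$ is close to $q$.} For a new buyer in either arm, suppressing
$(b,x)$,
\[
\hat q-q=\{y^k[\xi]-y(p^*)\}-\sum_{j\in\cC}\hat\nu_j\{d_j^k[\xi]-d_j(p^*)\}
-(\hat\nu-\nu^*)^\top\{d(p^*)-s^*\}.
\]
Take $L_2$ norms over the buyer and the copies jointly. The first two terms have
norm at most $2^{Ck}h^{1/2}$, by \eqref{eq:l2}, Lemma \ref{lem:poly}(i) and
Assumption \ref{as:reg}(ii). The last has norm at most $2L\eta_n$. By Markov's
inequality, $\E_T(\hat q-q)^2=o_p(1)$. By Jensen's inequality,
$\|g_w-g_w^*\|_{L_2}=o_p(1)$.

\emph{Step 4: the evaluation fold.} Now condition on the first four folds. Then
\[
\E_T\hat\Gamma_{\pi i}-Q=\sum_w\E_T\Big[\pi(w|X)
\Big\{\frac{e(w|X)}{\hat e(w|X)}-1\Big\}(g_w-\hat g_w)(X)\Big]
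=O_p(\rho_e\rho_\mu).
\]
Since $q$ and the weights are bounded, Step 3 gives
$\E_T(\hat\Gamma_{\pi i}-\Gamma^q_{\pi i})^2=o_p(1)+O_p(\rho_\mu^2)$. By
Chebyshev's inequality, the fold average of $\hat\Gamma_{\pi i}-\Gamma^q_{\pi i}$
is
\[
O_p(r_n)+o_p(n^{-1/2})+O_p(\rho_\mu n^{-1/2}).
\]
By Markov's inequality, the fold average of its square is
$o_p(1)+O_p(\rho_\mu^2)$. Summing over the five rotations proves all the claims.
\qed

\subsection{Proof of Proposition \ref{prop:pilot} and Corollary \ref{cor:main}}

The minimizer $\tilde P$ exists because $\hat z$ takes finitely many values. Let
$t=C_1(\sqrt{J\log n/n}+\rho_e)$ and $p^\pm=p^*\mp4tA^{-1}\mathbf 1$. By
\eqref{eq:jac}, $Jz_\pi(p^\pm)=\mp4t\mathbf 1+O(t^{1+\alpha})$ in each coordinate.

At a fixed $p$, the variables $\gamma_id_j(B_i,X_i,p)$ are bounded and have
variance $O(1/J)$. Their mean is within $O(\rho_e/J)$ of $\E_\pi d_j$. For large
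$C_1$, Bernstein's inequality and a union bound show that, with probability tending
to one, $J\|\hat z(p)-z_\pi(p)\|_\infty\le t$ at the three points $p^*,p^+,p^-$. On
this event, coordinatewise,
\[
J\hat z(p^+)\le-2t,\qquad J\hat z(p^-)\ge2t,\qquad J|\hat z(\tilde P)|\le t.
\]
Apply \eqref{eq:sub} to $\cT=\{j:\tilde P_j>p_j^+\}$. The weights are non-negative,
so
\[
-t|\cT|\le J\sum_{j\in\cT}\hat z_j(\tilde P)\le J\sum_{j\in\cT}\hat z_j(p^+)
\le-2t|\cT|.
\]
Hence $\cT$ is empty. The same argument applies to $\{j:p_j^->\tilde P_j\}$. Thus
$p^-\le\tilde P\le p^+$, and $\|\tilde P-p^*\|_\infty\le4Mt$. This proves the
proposition.

In the corollary, $\rho_d\le C\rho_e$, so $h$ and $k$ meet the conditions of
Theorem \ref{thm:main}. Since $\rho_e\le h$,
\[
r_n=O\Big(\{J/(n\log n)\}^{\beta/2}+\rho_e(\rho_\mu+\rho_e+h^{\beta-1})\Big).
\]
For part (i), $\rho_e=0$, and Step 3 shows that $\hat g_w=0$ has $\rho_\mu=O(1)$.
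In part (ii), $r_n=o(n^{-1/2})$. The scores $\Gamma^q_{\pi i}$ are bounded, so
Lyapunov's theorem gives normality. The last claim of Theorem \ref{thm:main} gives
$\hat\sigma^2-\sigma_n^2=o_p(1)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The notation in this proof is local. Fix a smooth function $G:[0,1]\to[0,1]$ that
vanishes near $0$ and $1$ and equals one on $[1/4,3/4]$. Fix a smooth $\psi$ with
$\psi(0)=1$ and $\psi(t+1)=-\psi(t)$. Let
\[
g=\int_{1/2}^1G<\frac12,\qquad v=2\int_0^1(G')^2,\qquad
K=\lceil\log n\rceil,\qquad\delta^2=\frac J{300vKn}.
\]
Then $K\delta\to0$ and $\delta^\beta\asymp\{J/(n\log n)\}^{\beta/2}$. Control bids
are uniform. Treated bids in auction $j$ have distribution function
$F_{\theta_j}$, where
\[
F_\theta(b)=b+G(b)\Big\{\theta+\delta^\beta\psi\Big(\frac{b-1/2}\delta\Big)\Big\},
\qquad0\le\theta\le K\delta.
\]
For large $n$ the densities lie in $[1/2,2]$, and the $\beta$-H\"older norms are
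bounded by a constant depending on $\beta$. These markets therefore belong to
$\mathcal P_J$.

\emph{The value.} Let $\theta=\delta I$ for an integer $0\le I\le K$. The cutoff is
the median $p=1/2-\theta+r$, where
\[
r=-\delta^\beta\psi(-I+r/\delta)=-(-1)^I\delta^\beta\{1+O(\delta^{\beta-1})\}.
\]
Expected surplus is $\int_p^1(1-F_\theta)$. Since $\psi$ has a bounded
antiderivative, integration by parts shows that the oscillating term contributes
$O(\delta^{\beta+1})$. The other terms equal
$(1-p)^2/2-\theta(g+1/2-p)$. With $S(\theta)=1/8+(1/2-g)\theta-\theta^2/2$, the
surplus is therefore
\begin{equation}\label{eq:surplus}
S(\theta)-r/2+r^2/2+O(\delta^{\beta+1})
=S(\theta)+(-1)^I\delta^\beta/2+o(\delta^\beta),
\end{equation}
uniformly in $I$.

\emph{Two priors.} Draw $\theta_j=\delta I_j$ independently, where $I_j$ is
Binomial$(K,1/2)$ conditioned to be even (prior $+$) or odd (prior $-$). The
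identity $\sum_i(-1)^i\binom Kii^l=0$ for $l<K$ shows that the two priors have the
same moments of order below $K$. In particular $\Var\theta_j=\delta^2K/4$. By
\eqref{eq:surplus}, there is a number $\tau_0$ such that, under prior $\pm$,
\begin{equation}\label{eq:sep}
\tau^*_\GTE=\tau_0\pm\delta^\beta/2+o(\delta^\beta)+U,\qquad
\E U=0,\quad\E U^2\le C\delta^2K/J\le C/n.
\end{equation}

\emph{The priors cannot be told apart.} Condition on the treatments and auction
labels, whose law does not depend on $\theta$. Under each prior, the auctions are
then independent. Suppose auction $j$ has $N_j$ treated bids. Their likelihood
ratio with respect to $F_0$ is
\[
\prod_{i=1}^{N_j}(1+\theta_j\zeta_i)=\sum_l\theta_j^lE_l,\qquad
\zeta_i=\frac{G'(b_i)}{F_0'(b_i)},
\]
where $E_l$ is the $l$th elementary symmetric polynomial in the $\zeta_i$. Under
$F_0$, the $\zeta_i$ are independent with mean zero and variance at most $v$. So
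the $E_l$ are orthogonal, with $\E E_l^2\le\binom{N_j}lv^l$. The terms with $l<K$
are the same under both priors. For $l\ge K$,
\[
\E\binom{N_j}l\le\frac{(n/J)^l}{l!}\le\Big(\frac{3n}{JK}\Big)^l.
\]
By the Cauchy--Schwarz inequality, the expected total variation distance for
auction $j$ is at most
\[
\Big\{\sum_{l\ge K}(K\delta)^{2l}\Big(\frac{3vn}{JK}\Big)^l\Big\}^{1/2}
=\Big(\sum_{l\ge K}100^{-l}\Big)^{1/2}\le2n^{-2}.
\]
Summing over auctions, the two laws of the data are within $2/n$ in total
variation.

\emph{Part (i).} If $\sqrt n\delta^\beta$ exceeds a large constant, then
\eqref{eq:sep} gives $\pm(\tau^*_\GTE-\tau_0)\ge\delta^\beta/4$ with probability at
least $0.9$ under prior $\pm$. The two error probabilities of the test based on the
sign of $\hat\tau-\tau_0$ sum to at least $1-2/n$. So under one prior,
$|\hat\tau-\tau^*_\GTE|\ge\delta^\beta/4$ with probability at least $0.4-1/n$.

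Otherwise, it suffices to prove a bound of order $n^{-1/2}$. Drop the oscillating
term, and compare $\theta_j\equiv0$ with $\theta_j\equiv c_1/\sqrt n$. The surplus
is exactly $S(\theta)$, so the two effects differ by order $n^{-1/2}$. The $\chi^2$
divergence per buyer is at most $vc_1^2/n$. For small $c_1$, the total variation
distance between the samples is at most $1/2$, and the same testing argument
applies.

\emph{Part (ii).} Suppose that $J$ is not $o(n^{1-1/\beta}\log n)$. Along a
subsequence, $\sqrt n\delta^\beta\to\Delta\in(0,\infty]$. Since $\sigma_n$ is
bounded, part (i) rules out $\Delta=\infty$. Let
$Z_n=\sqrt n(\hat\tau-\tau^*_\GTE)/\sigma_n$. Along a further subsequence,
$(\sqrt nU,\sigma_n,Z_n)$ converges in law under each prior, to
$(U_\pm,\sigma_\pm,Z)$. Uniform convergence makes $Z$ standard normal and
independent of $(U_\pm,\sigma_\pm)$. The variance bound in \eqref{eq:sep} gives
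$\E U_\pm=0$. The limit laws of $\sqrt n(\hat\tau-\tau_0)$ therefore have means
$\pm\Delta/2$. But these laws coincide, because the total variation distance tends
to zero. This is a contradiction. \qed

\subsection{Details for the Examples}\label{app:ex}

\emph{Example \ref{ex:da}.} Given her ranking, a student attends a listed school
$j$ with probability $(1-p_j)\prod_{l\succ j}p_l$. Her assignment differs at $p$
and $p'$ with probability at most $L\|p-p'\|_\infty$. This gives parts (ii) and
(iii) of Assumption \ref{as:reg}. Suppose $s_j^*\ge c/J$ and $p^*\in[c,1-c]^J$. The
off-diagonal entries of $A$ are non-negative, and
\begin{align*}
\sum_jA_{jl}&=-J\,\E_\pi\Big[\mathbf 1(l\in\cC)\prod_{j\in\cC\setminus l}p_j^*\Big]
\le-c^L,\\
\sum_lA_{jl}&=-J\,\E_\pi\Big[\mathbf 1(j\in\cC)\prod_{l\succ j}p_l^*
\Big\{1-\sum_{l\succ j}\frac{1-p_j^*}{p_l^*}\Big\}\Big].
\end{align*}
Diagonal dominance gives $\|A^{-1}\|_1\le c^{-L}$. It also bounds
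$\|A^{-1}\|_\infty$ whenever the row sums are negative and bounded away from zero.
This is so if schools are exchangeable, since row and column sums then agree. It is
also so for any distribution of rankings if every $p_j^*\ge1-1/L+c$, since the term
in braces is then at least $cL$.

\emph{Example \ref{ex:ldr}.} Condition on the number $n_1$ of treated buyers, which
lies in $[n/3,2n/3]$ with probability tending to one. With the true nuisance
functions, the LDR cutoff $\hat P_j$ leaves $n_1/(2J)$ treated winners in auction
$j$, up to rounding. The estimate is $(2/n)\sum_iW_iy(B_i,\hat P)$.

The number of treated bids in auction $j$ above $1/2+\sqrt{J/n}$ is binomial. Its
mean is $n_1/(2J)-O(\sqrt{n/J})$, and its variance has order $n/J\to\infty$. It
therefore exceeds $n_1/(2J)+1$ with probability at least some $c>0$. In that case
$\hat P_j\ge1/2+\sqrt{J/n}$, and the auction adds at least $1/(3n)$ to the
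estimate. The fraction of such auctions lies in $[0,1]$ and has mean at least $c$,
so it is at least $c/2$ with probability at least $c/2$. The estimate is then at
least $cJ/(6n)$.

\section{Approximation and Concentration Results}\label{app:conc}

\begin{lemma}\label{lem:poly}\textbf{Polynomial Smoothing.}
Fix $w$ and $r\in\{d_1,\dots,d_J,y\}$, and suppress the arguments $(B(w),X)$. Let
$f(u)=\E[r(\tilde P+hu)\mid X,\cC_w]$ and $f^k=\E[r^k\mid X,\cC_w]$. For every
$k\ge m$:
\begin{enumerate}
\item[(i)] $\cn{r^k}\le2^{Ck}$ and
$\E[\cn{r^k-r(\tilde P)}^2\mid\cC_w]\le2^{Ck}h$. For $r=d_j$, also
$\E[\cn{r^k-r(\tilde P)}\mid\cC_w]\le2^{Ck}h$.
\item[(ii)] $\cn{f^k-f(0)-\nabla f(0)^\top u}\le2^{Ck}h^{1+\alpha}$.
\item[(iii)] On $[-1,1]^J$, $|f^k-f|\le C(h/k)^\beta$ and
$\|\nabla f^m-\nabla f\|_1\le Ch^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the $\ell\le L$ listed coordinates. The operator $\cV_k$ reproduces
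polynomials of degree at most $k$ in each coordinate. After the substitution
$u_j=\cos t_j$, it acts in each coordinate by convolution with twice one Fej\'er
kernel minus another. Its sup-norm operator norm is thus at most $3^\ell$.

Let $\varpi$ be the product arcsine distribution. For bounded $g$, we have
$|c_\iota(g)|\le2^\ell\int|g|\,d\varpi$. The Chebyshev recurrence gives
$\cn{T_\iota}\le3^{\iota_1+\dots+\iota_\ell}$. Hence
\begin{equation}\label{eq:coef}
\cn{\cV_kg}\le2^{Ck}\int|g|\,d\varpi.
\end{equation}
Apply this to $g(u)=r(\tilde P+hu)-r(\tilde P)$. Part (i) follows from Jensen's
inequality and Assumption \ref{as:reg}(ii), since $|g|=g^2$ when $r=d_j$.

By Fubini's theorem, $f^k=\cV_kf$. Write $f=P+g$, where $P$ is the Taylor
polynomial of order $m$ at zero. Then $f^k=P+\cV_kg$, and $g$ has $\beta$-H\"older
norm at most $Ch^\beta$ on the cube. The non-linear coefficients of $P$ are
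$O(h^2)$. Part (ii) and the gradient bound in (iii) now follow from
\eqref{eq:coef}.

Finally, we use Jackson's theorem (Timan 1963, Chapter 5). It states that a
function on $[-1,1]^\ell$ with $\beta$-H\"older norm at most one is uniformly within
$C(\ell,\beta)k^{-\beta}$ of a polynomial of degree at most $k$ in each coordinate.
Since $\cV_k$ reproduces that polynomial,
$|f^k-f|=|\cV_kg-g|\le(1+3^\ell)C(h/k)^\beta$.
\end{proof}

Let $\Phi=\E\phi_i$, $A_0=\tilde A(\tilde P)$ and $\mathbf A=\diag(A_0,A_0^\top)$.
By \eqref{eq:jac}, $\|A_0-A\|_*=o(1)$, so $\|\mathbf A^{-1}\|_*\le2M$. Lemma
\ref{lem:poly}(ii) with $k=m$ and the counting argument give
\begin{equation}\label{eq:lin}
\Phi(\theta)=\Phi_0+\mathbf A\theta+R(\theta),\qquad
\Phi_0=\begin{pmatrix}(J/h)\tilde z(\tilde P)\\-\tilde v(\tilde P)\end{pmatrix},
\qquad\cn R_*\le Ch^\alpha,
\end{equation}
where $R$ has degree at most $D$.

\begin{lemma}\label{lem:root}\textbf{Root of the Smoothed Equations.}
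$\Phi$ has a root $\theta^\circ=(u^\circ,\nu^\circ)$ with
$\|u^\circ\|_\infty\le3/4$ and $\|\nu^\circ\|_\infty\le C$. With
$p^\circ=\tilde P+hu^\circ$ and $\Delta=\|p^\circ-p^*\|_\infty$,
\[
\Delta\le C(\rho_d+h^\beta),\qquad
\|\nu^\circ-\nu^*\|_\infty\le C(\rho_e+h^{\beta-1}+\Delta^\alpha).
\]
\end{lemma}

\begin{proof}
All vector bounds in this proof are in the sup norm. By \eqref{eq:jac},
\[
J\tilde z(\tilde P)=J\tilde z(p^*)+A_0(\tilde P-p^*)+O(h^{1+\alpha}).
\]
So the $u$-component of $\theta'=-\mathbf A^{-1}\Phi_0$ has norm at most
$(2M\rho_d+\rho_\theta)/h+o(1)\le1/2+o(1)$. Its $\nu$-component is bounded. By
\eqref{eq:lip} and \eqref{eq:lin}, the map
$\theta\mapsto\theta'-\mathbf A^{-1}R(\theta)$ is a contraction of the ball of
radius $1/8$ around $\theta'$. Its fixed point is the required root.

By Lemma \ref{lem:poly}(iii) and the counting argument, $\Phi(\theta^\circ)=0$
implies
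\[
J\tilde z(p^\circ)=O(h^\beta),\qquad
\tilde A(p^\circ)^\top\nu^\circ-\tilde v(p^\circ)=O(h^{\beta-1}).
\]
Now $J\{\tilde z(p^\circ)-\tilde z(p^*)\}=\bar A(p^\circ-p^*)$, where $\bar A$
averages $\tilde A$ over the segment from $p^*$ to $p^\circ$. Since
$\|\bar A-A\|_*=o(1)$, this gives the bound on $\Delta$. The second equation and
\eqref{eq:jac} give
$A^\top\nu^\circ-v(p^*)=O(h^{\beta-1}+\rho_e+\Delta^\alpha)$. Multiplying by
$A^{-\top}$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:jac}\textbf{Concentration of the Jacobian.}
With probability tending to one, for $p\in\{2,\lambda\}$,
\[
\|G\|_p\le C,\qquad\|I-G\mathbf A\|_p\le Ch^{2\alpha/(3p)}.
\]
\end{lemma}

\begin{proof}
Write $\hat A=\sum_{i=1}^NU_i$, where $U_i=(J/Nh)\gamma_i\nabla d_i^m(0)$. Let
$t_i$ be the sum of the absolute entries of $U_i$. The matrix $U_i$ vanishes
outside the rows and columns in buyer $i$'s list $\cC_i$. Since
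$J/(Nh)=\omega^2h\le Ch$, Lemma \ref{lem:poly}(i) gives, for every $j$,
\[
t_i\le Ch,\qquad\sum_i\E[t_i\mathbf 1(j\in\cC_i)]\le C,\qquad
\sum_i\E[t_i^2\mathbf 1(j\in\cC_i)]\le Ch.
\]
The sum $\sum_it_i\mathbf 1(j\in\cC_i)$ bounds the absolute sums of row $j$ and
column $j$ of $\hat A$. By Bernstein's inequality, $\|\hat A\|_*\le C$ except with
probability $J\exp\{-1/(Ch)\}$.

Next, we use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $Z_i$
be independent, centered $J\times J$ matrices with $\|Z_i\|_2\le b$, and suppose
that $\|\sum\E Z_iZ_i^\top\|_2$ and $\|\sum\E Z_i^\top Z_i\|_2$ are at most $V$.
The inequality states that
\[
\Pr\Big(\Big\|\sum Z_i\Big\|_2\ge t\Big)\le2J\exp\Big(-\frac{t^2/2}{V+bt/3}\Big).
\]
Both $U_iU_i^\top$ and $U_i^\top U_i$ are dominated by
$t_i^2\diag\{\mathbf 1(j\in\cC_i)\}$. So for $Z_i=U_i-\E U_i$, we can take $b$ and
$V$ at most $Ch$. Hence $\|\hat A-\E\hat A\|_2\le h^{1/3}$ except with probability
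$2J\exp(-h^{-1/3}/C)$. Both exceptional probabilities vanish, since
$h\le n^{-\epsilon}$.

By \eqref{eq:lin}, $\|\E\hat A-A_0\|_*\le Ch^\alpha$. Thus $E=\hat A-A_0$ satisfies
$\|E\|_2\le Ch^{\alpha/3}$ and $\|E\|_*\le C$. The Riesz--Thorin theorem gives
\[
\|E\|_p\le\|E\|_2^{2/p}\|E\|_\infty^{1-2/p}\le Ch^{2\alpha/(3p)},
\]
and the same bound for $E^\top$. Since $\|\mathbf A^{-1}\|_p\le2M$, the matrix
$\hat A$ is invertible and $\|G\|_p\le C$. Finally,
$I-G\mathbf A=G\diag(E,E^\top)$.
\end{proof}

\begin{lemma}\label{lem:copy}\textbf{Nearly Unbiased Copies.}
Condition on $\hat A$, on the event of Lemma \ref{lem:jac}. Then
$\theta^{(T)}=(u^{(T)},\nu^{(T)})$ satisfies
\[
\|\E\theta^{(T)}-\theta^\circ\|_\infty\le1/n,\qquad
\|\Cov\theta^{(T)}\|_2\le C\omega^2,\qquad
\|\Cov\nu^{(T)}\|_2\le C\omega^2h^{\alpha/2}.
\]
\end{lemma}

\begin{proof}
\emph{Means.} Let $\bar\theta_t=\E\theta^{(t)}$. By \eqref{eq:pol} and
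\eqref{eq:rec}, the means follow the deterministic recursion
$\bar\theta_{t+1}=\bar\theta_t-G\Phi(\bar\theta_t)$. By \eqref{eq:lin},
\[
\bar\theta_{t+1}-\theta^\circ=(I-G\mathbf A)(\bar\theta_t-\theta^\circ)
-G\{R(\bar\theta_t)-R(\theta^\circ)\}.
\]
Consider the $\ell_\lambda$ ball around $\theta^\circ$ with radius
$\|\theta^\circ\|_\lambda\le CJ^{1/\lambda}$. It contains $\bar\theta_0=0$, and its
points have sup norm at most $CJ^{1/\lambda}$. On this ball, \eqref{eq:lip} gives
$\|\nabla R\|_\lambda\le Ch^\alpha J^{D/\lambda}\le Ch^{3\alpha/4}$. Each step
therefore multiplies the $\ell_\lambda$ error by at most
\[
Ch^{2\alpha/(3\lambda)}+Ch^{3\alpha/4}\le h^{\alpha/(2\lambda)}.
\]
All the means stay in the ball. After $T$ steps, the error is at most
$CJ^{1/\lambda}h^{2/\epsilon}\le1/n$.

\emph{Covariances.} Let $s_t=\|\Cov\theta^{(t)}\|_2^{1/2}$. We show by induction
that $s_t\le C_1\omega$, for a constant $C_1$ chosen below. We have $s_0=0$. If the
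bound holds at $t$, then the coordinates of $\theta^{(t)}$ have $L_2$ norm at most
$H=CJ^{1/\lambda}+C_1\omega$. So $H^D\le C'h^{-\alpha/4}$, where $C'$ denotes
constants that may depend on $C_1$.

Split $\phi_i=(f_i,0)+\phi_i'$, where
\[
f_i=(J/h)(\Gamma_i-s^*),\qquad\Gamma_i=\gamma_id(B_i,X_i,\tilde P)+a_i.
\]
Let hats denote averages on the fresh block, and let $[\theta]$ stand for
$[\theta_1,\dots,\theta_D]$. Up to a constant vector, $\theta^{(t+1)}$ equals
\[
(I-G\mathbf A)\frac1D\sum_l\theta_l\;-\;GR[\theta]
\;-\;G(\hat\phi'-\E\phi_i')[\theta]\;-\;G(\hat f,0).
\]
We bound the standard deviation of each term in a unit direction $\zeta_0$. Put
$\zeta=G^\top\zeta_0$, so that $\|\zeta\|_2\le C$.

For the first term, the bound is $Ch^{\alpha/3}s_t$, by Lemma \ref{lem:jac}.

For the second, \eqref{eq:l2} and \eqref{eq:es} bound the variance by
\[
Ds_t^2H^{2D}\sum_l\Big(\sum_j|\zeta_j|\cn{R_j}_l\Big)^2
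\le Cs_t^2H^{2D}\cn R_*^2.
\]
The standard deviation is at most $C'h^{3\alpha/4}\omega$.

For the third, $\phi_i'$ is non-zero only in the at most $2L$ coordinates that
correspond to listed goods. It depends on $r^m$ only through $r^m-r(\tilde P)$.
Lemma \ref{lem:poly}(i) gives $\E\cn{\phi'_{il}}^2\le C(J/h)^2(h/J)=CJ/h$. Given
$\theta_1,\dots,\theta_D$, the term is a centered average of $N$ i.i.d.\ variables.
By \eqref{eq:l2} and the Cauchy--Schwarz inequality, its variance is at most
\[
\frac{2LH^{2D}}N\sum_l\zeta_l^2\,\E\cn{\phi'_{il}}^2\le C'\omega^2h^{1-\alpha/2}.
\]
The standard deviation is at most $C'h^{1/4}\omega$.

For the fourth, $\|\Gamma_i\|_1\le C$ and $\E|\Gamma_{ij}|\le C/J$. Since
\[
\Big(\sum_{j\le J}\zeta_j\Gamma_{ij}\Big)^2
\le\|\Gamma_i\|_1\sum_{j\le J}\zeta_j^2|\Gamma_{ij}|,
\]
the variance is at most $C(J/h)^2/(JN)$. The standard deviation is at most
$C_2\omega$, where $C_2$ does not depend on $C_1$.

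Adding the four bounds gives $s_{t+1}\le(C_2+C'h^{\alpha/4})\omega$. The induction
closes with $C_1=2C_2$. Because $G$ is block diagonal, the fourth term has no
$\nu$-component. This gives the bound on $\Cov\nu^{(T)}$.
\end{proof}

\end{document}
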